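# A Sharp Dimension-Free Bound for Local Search along Primitive Directions in Mixed-Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods for bound-constrained mixed-integer optimization that update the integer variables along primitive directions, and we ask how many moves they need to reach a point with no better neighbor. Let $N$ be the longest side of the integer box. We prove that, once $N$ exceeds an absolute constant, repeatedly moving to a best neighbor takes at most $N$ moves, for every objective function and every number $m$ of integer variables. The bound is attained, and runs that do not stay on a line take only $o(N)$ moves. If the directions are instead scanned in random order and the first improvement is accepted, the expected number of moves is $O(mN)$. With coordinate directions, or with a fixed scanning order, the number of moves can be exponential in $m$. The proofs rest on an inverse sieve theorem that is uniform in the dimension.

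**MSC:** 90C11 · 90C26 · 05C38 · 11N35

## 1 Introduction

We study problems of the form

$$
\min\; f(x,z)\quad\text{s.t.}\quad x\in\Omega_x,\; z\in\Omega_z, \tag{1}
$$

where $\Omega_x\subset\mathbb R^n$ is a compact box, $\Omega_z=\{z\in\mathbb Z^m\mid l_z\le z\le u_z\}$ with $l_z,u_z\in\mathbb Z^m$, and $f(\cdot,z)$ is continuously differentiable for each $z\in\Omega_z$. Nothing is assumed about the dependence on $z$. We set $N=\|u_z-l_z\|_\infty\ge1$, so that after a translation $\Omega_z\subseteq\Gamma:=\{0,\dots,N\}^m$. The letter $p$ always denotes a prime, and congruences between vectors are componentwise. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $m$ and in the objective, and limits refer to $N\to\infty$.

Primitive directions were proposed for black-box integer optimization in [11] and extended to mixed-integer problems in [5]. Lapucci, Liuzzi, Lucidi and Mansueto [10] combined them with gradient steps in the `G-DFL` method. In their notion of stationarity, two integer points are neighbors whenever their difference is primitive, however long it is. They observe that several discrete moves may be made in a row [10, Remark 2], but their analysis is asymptotic and does not say how long such a sequence can be.

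For a general objective, one would expect the worst case to be exponential in $m$. This is what happens with coordinate directions, and positive results for greedy or random local search usually restrict the objective (see, e.g., [8]). We show that primitive directions behave differently.

- If each move goes to a best neighbor, the worst-case number of moves is **exactly $N$**, for every $m$ and every $N$ above an absolute constant $N_0$. Runs whose iterates are not collinear have fewer than $N^{1-1/(500\log\log N)}$ moves.
- If each move goes to the first improving neighbor in a random scan, the expected number of moves is $O(mN)$.

The first statement says that the longest induced path in the *visibility graph* of $\Gamma$, whose edges are the pairs with primitive difference, has $N$ edges. This is false for $N=3$. Nor does it follow from excluding a fixed subgraph, since every finite graph is an induced subgraph of the visibility graph of $\mathbb Z^2$ [13].

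To our knowledge, the closest results concern products of complete graphs [1, 12] and unitary Cayley graphs [4]. Applying Alon's set-pair inequality [1] to the residues modulo the primes up to $N$, as is done in [4] for the prime divisors of a fixed modulus, bounds the number of best-neighbor moves by $2^{\pi(N)}=2^{(1+o(1))N/\log N}$. We know of no better earlier bound that is independent of $m$.

Our proof shows that long runs concentrate on a line. Helfgott and Venkatesh [6] and Walsh [15] proved, in fixed dimension, that large sets occupying few residue classes modulo many primes have algebraic structure. We adapt Walsh's method of characteristic subsets to a weaker, two-set hypothesis and to unbounded dimension. We also use a weighted form of the random coloring argument for set-pair inequalities [14], and an extremal choice of subfamily in the spirit of [2, 9].

Section 2 collects definitions and known results, and Section 3 describes the search. The bounds are proved in Section 4. Section 5 gives examples showing to what extent they are sharp, and Section 6 lists open questions. Appendix A contains the proof of the inverse sieve theorem.

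## 2 Preliminaries

We start with the neighborhood structure and the optimality condition associated with it.

**Definition 1** ([10, Defs. 1–3])**.** A vector of $\mathbb Z^m$ is *primitive* if its components have greatest common divisor 1. Two points of $\Omega_z$ are *neighbors* if their difference is primitive.

Thus two points fail to be neighbors exactly when they are congruent modulo some prime.

**Definition 2** ([10, Def. 6])**.** A feasible point $(\bar x,\bar z)$ is *stationary* for (1) if $\nabla_xf(\bar x,\bar z)^\top(x-\bar x)\ge0$ for all $x\in\Omega_x$, and $f(\bar x,\bar z)\le f(\bar x,w)$ for all neighbors $w$ of $\bar z$.

Besides the classical estimates of Chebyshev and Mertens, we need two results from number theory.

**Lemma 1** ([7])**.** *There is an absolute constant $c$ such that, for each integer $\Delta\ge1$, every interval of length $c\log^2(2\Delta)$ contains an integer coprime to $\Delta$.*

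**Lemma 2** ([3, Theorem 3])**.** *There is an absolute constant $c$ such that, for $B\ge1$, a polynomial in two variables of degree $\delta$, irreducible over $\mathbb Q$, has at most $c\,\delta^3B^{1/\delta}(\log B+\delta)$ integer zeros in $[-B,B]^2$.*

If a line $L$ contains two points of $\Gamma$, its integer points can be written as $q+tv$, $t\in\mathbb Z$, with $q\in\Gamma$, $v$ primitive and $\|v\|_\infty\le N$. The next lemma describes how a point outside $L$ sees them.

**Lemma 3.** *For $z\in\Gamma\setminus L$, there are integers $t_0$ and $1\le\Delta\le2N^2$ such that every prime dividing $q+tv-z$ divides both $\Delta$ and $t-t_0$. In particular, for $N\ge3$, at most $4\log N$ primes occur as $t$ varies.*

*Proof.* Let $\Delta$ be the absolute value of a nonzero $2\times2$ minor of the matrix with columns $v$ and $z-q$. If $z-q\equiv tv\pmod p$, then $p\mid\Delta$. Since $v\not\equiv0\pmod p$, this congruence has at most one solution $t$ modulo $p$. The Chinese remainder theorem gives $t_0$. ∎

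## 3 The Algorithmic Framework

Algorithm 1, which we call *Complete Discrete Search* (`CDS`), applies to an arbitrary function $\varphi:\Omega_z\to\mathbb R$.

**Algorithm 1: Complete Discrete Search (`CDS`)**

**Input:** $\varphi$ and $z^1\in\Omega_z$. **For** $j=1,2,\dots$:

1. Let $D_j$ be the set of neighbors $w$ of $z^j$ with $\varphi(w)<\varphi(z^j)$.
2. If $D_j=\emptyset$, return $z^j$.
3. Choose $w^j\in D_j$, either minimizing $\varphi$ (**rule B**) or uniformly at random (**rule R**).
4. Find $z^{j+1}\in\Omega_z$ with $\varphi(z^{j+1})\le\varphi(w^j)$.

Each execution of steps 3–4 is a *move*, and $T$ denotes the number of moves. A run is *plain* if $z^{j+1}=w^j$ for all $j$. In general, step 4 may depend on the whole past. For example, it may expand the stepsize and keep the best trial point.

For problem (1), we can take $\varphi=f(x_k,\cdot)$, where $x_k$ is the current continuous iterate of `G-DFL`. We can also take the value function $\varphi(z)=\min_{x\in\Omega_x}f(x,z)$.

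**Remark 1.** Rule R does not require $D_j$ to be computed. It suffices to try unit steps along the feasible primitive directions in a fresh random order, and to stop at the first improvement.

**Remark 2.** We count moves, not function evaluations. Confirming that a point has no better neighbor still requires its whole neighborhood to be inspected.

## 4 Complexity Analysis

Both rules are analyzed through the following configuration.

**Definition 3.** A *chain* of length $k$ is a sequence of pairs $(b_i,a_i)\in\Gamma\times\Gamma$, $i=1,\dots,k$, such that each $a_i-b_i$ is primitive, while for $i<j$ the vector $a_j-b_i$ is nonzero and not primitive. A pair *lies on* a line if both of its points do.

The definition implies that the $a_i$ are distinct and that the $b_i$ are distinct. Every subsequence of a chain is a chain.

Unless stated otherwise, we assume $N\ge N_0$ for a sufficiently large absolute constant $N_0$. We set

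$$
\ell=\log N,\quad \epsilon=\frac1{100\log\ell},\quad\theta=1-\epsilon,\quad M=3N^{1-\epsilon/4},
$$

$$
y=\ell^{0.9},\quad P=\ell^{2.2},\quad Q=\prod_{p\le y}p .
$$

Since $Q\le4^y$, both $Q$ and all fixed powers of $\ell$ are $N^{o(\epsilon)}$. Moreover $P^\epsilon=e^{0.022}$, so Mertens' theorem gives

$$
\sum_{y<p\le P}p^{-\theta}\le e^{0.022}\log\frac{22}{9}+o(1)\le0.92,\qquad P^{-\theta}\le\frac2P. \tag{2}
$$

### 4.1 The Length of a Chain

We treat three ranges of primes separately. Those up to $y$ are removed by a coloring, and those between $y$ and $P$ are controlled by (2). Larger primes are handled by the next result, proved in Appendix A.

**Proposition 1.** *Let $1\le d\le N$ be an integer and $K=\ell^{20}(N/d)^{2/3}$. Let $\alpha,\beta$ be probability measures on $\Gamma$, and $\mathcal P$ a set of primes not exceeding $N$, such that:*

- *(i) every point has mass at most $1/K$ under both measures;*
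- *(ii) $\alpha$ is supported in one residue class modulo $d$;*
- *(iii) $\alpha(C)\le2/P$ for every residue class $C$ modulo a prime of $\mathcal P$.*

*Let $E$ be the set of pairs $(a,b)$ of distinct points of $\Gamma$ that are congruent modulo some prime of $\mathcal P$. Then, with $L$ ranging over all lines,*

$$
(\alpha\times\beta)(E)\le\max_L\alpha(L)+o(1).
$$

The coloring discards most pairs of a chain. We compensate by weighting those that survive. For an index set $I$, we write $W(I)=\sum_{i\in I}W_i$.

**Lemma 4.** *Every chain of length $k\ge1$ has a subchain, indexed by a set $I_*$, and weights $0<W_i\le Q$, $i\in I_*$, such that:*

- *(i) $W(I_*)\ge k/3$;*
- *(ii) no prime $p\le y$ divides $a_j-b_i$ for $i,j\in I_*$;*
- *(iii) $W(J)\le2(N/d+Q)$ whenever the pairs indexed by $J\subseteq I_*$ lie on one line and their points $a_i$ are congruent modulo a positive integer $d$ coprime to $Q$.*

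*Proof.* For each $p\le y$, color the elements of $(\mathbb Z/p\mathbb Z)^m$ red or blue, independently and uniformly. Let $v_i=a_i-b_i$. Let $n_{i,p}$ count the residues $t$ for which $b_i+tv_i$ is blue and $b_i+(t+1)v_i$ is red modulo $p$. If $t=0$ is such a residue for every $p\le y$, put $i\in I_*$ and $W_i=Q/\prod_{p\le y}n_{i,p}$. Otherwise put $W_i=0$. Property (ii) holds because $a_j$ is red and $b_i$ is blue.

The $p$ points $b_i+tv_i$ are distinct modulo $p$, so $n_{i,p}\ge1$ with probability $1-2^{1-p}$. By cyclic symmetry, given $n_{i,p}$, the residue $t=0$ is counted with probability $n_{i,p}/p$. Hence

$$
\mathbb E\,W_i=\prod_{p\le y}(1-2^{1-p})\ge\frac12\cdot\frac34\cdot\Big(1-\frac1{12}\Big)>\frac13,
$$

and some coloring satisfies (i).

For (iii), parametrize the line as $q+tv$ and consider the $i\in J$ with $v_i=v$. They all have the same counts $n_{i,p}=n_p$. The parameters of their points $a_i$ are distinct and lie in an interval of length $N$. They occupy one class modulo $d$ and at most $\prod n_p$ classes modulo $Q$. There are therefore at most $(N/(dQ)+1)\prod n_p$ such indices, each of weight $Q/\prod n_p$. The indices with $v_i=-v$ are treated in the same way. ∎

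**Proposition 2.** *Every chain has length at most $24000N$. Moreover, every chain of length at least $M$ has at least $N^{2/3}$ pairs on one line.*

*Proof.* Since $M\le3N$, we may assume that the length $k$ is at least $M$. Take $I_*$ and the weights from Lemma 4.

*Step 1: an extremal subchain.* Given a nonempty $I_0\subseteq I_*$, consider all $(I,d)$ such that $\emptyset\ne I\subseteq I_0$, $1\le d\le N$, $\gcd(d,Q)=1$, and the points $a_i$, $i\in I$, are congruent modulo $d$. Call $(I,d)$ *extremal for $I_0$* if it maximizes $W(I)d^\theta$.

Let $(I,d)$ be extremal. A prime dividing $a_j-b_i$, with $i,j\in I$, exceeds $y$. It does not divide $d$, because $a_j-b_i$ is congruent modulo $d$ to the primitive vector $a_i-b_i$. For every prime $p>y$ with $p\nmid d$, and every class $C$ modulo $p$, we have

$$
W(\{j\in I\mid a_j\in C\})\le\max\{Q,\;W(I)p^{-\theta}\}. \tag{3}
$$

This is clear if the set has at most one index. Otherwise $dp$ divides a nonzero difference of two points of $\Gamma$, so $dp\le N$, and (3) follows from extremality.

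Now fix $(I,d)$ extremal for $I_*$ and let $X=N/d$. Comparison with $(I_*,1)$ gives

$$
W(I)d^\theta\ge k/3,\qquad\text{hence}\qquad W(I)\ge N^{3\epsilon/4}X^\theta. \tag{4}
$$

*Step 2: many points $a_i$ are collinear.* For $i\in I$, let $\alpha$ give mass $W_i/W(I)$ to $a_i$, and let $\beta$ give the same mass to $b_i$. By (4), these masses are at most $Q/W(I)\le\ell^{-20}X^{-2/3}$. For a class $C$ modulo $p\nmid d$, inequalities (2) and (3) then give $\alpha(C)\le p^{-\theta}$ if $y<p\le P$, and $\alpha(C)\le2/P$ if $p>P$. So Proposition 1 applies to the set $\mathcal P$ of primes in $(P,N]$ not dividing $d$.

Let $s_i$ be the total mass of the indices $j\le i$. The points $a_j$ with $j>i$ have mass $1-s_i$. Each of them differs from $b_i$ and is congruent to it modulo a prime. By (2), the primes up to $P$ account for mass at most $0.92$, so

$$
\alpha(\{a\mid(a,b_i)\in E\})\ge0.08-s_i .
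$$

The indices with $s_i\le0.04$ have mass $0.04-o(1)$. Hence $(\alpha\times\beta)(E)\ge0.0016-o(1)$, and Proposition 1 yields a line $L$ with $\alpha(L)\ge10^{-3}$.

*Step 3: their partners lie on the same line.* Let $I'=\{i\in I\mid a_i\in L,\ b_i\notin L\}$. If $I'\ne\emptyset$, take $(I'',d'')$ extremal for $I'$, and let $i$ be the first index of $I''$. By Lemma 3, every other $a_j$, $j\in I''$, is congruent to $b_i$ modulo one of at most $4\ell$ primes. Applying (3) to $(I'',d'')$ and using (2), we obtain

$$
W(I'')\le Q+4\ell Q+(0.92+8\ell/P)\,W(I'').
$$

Thus $W(I'')=O(\ell Q)$. By extremality, $W(I')d^\theta\le W(I'')N^\theta$. So $W(I')=O(\ell QX^\theta)$, which is $o(W(I))$ by (4).

Consequently, the set $J\subseteq I$ of indices whose pairs lie on $L$ satisfies $W(J)\ge W(I)/2000$.

*Step 4: conclusion.* By (4) and Lemma 4(iii),

$$
k\le6000\,W(J)d^\theta\le12000\,(N+QN^\theta)\le24000N .
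$$

The points $a_i$, $i\in J$, are collinear and congruent modulo $d$, so $|J|\le X+1\le2X$. Using (4) again,

$$
|J|\ge\frac{W(J)}Q\ge\frac{N^{3\epsilon/4}(|J|/2)^\theta}{2000\,Q}.
$$

Therefore $|J|^\epsilon\ge N^{3\epsilon/4}/(4000Q)\ge N^{2\epsilon/3}$, that is, $|J|\ge N^{2/3}$. ∎

**Remark 3.** The constant $N_0$ is very large, but Step 1 alone gives $k\le6N^2\log_2N$ for every $N\ge2$. Apply it to the whole chain, with unit weights, $y=Q=1$ and $\theta=2$. Let $i$ be the first index of $I$, and let $r$ count the primes dividing some $a_j-b_i$, $j\in I$. Since $\sum_pp^{-2}<1/2$, inequality (3) gives $k\le|I|d^2\le2(1+r)d^2$. If $d=1$, then $r<N$. If $d>1$, some fixed component of $a_j-b_i$ is never divisible by $d$ and takes at most $2N/d$ values, so $r\le2(N/d)\log_2N$.

### 4.2 The Number of Moves

We begin with the random rule. Its moves need not form a chain, but chains can be extracted from them.

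**Proposition 3.** *Under rule R, for every $\varphi$, every starting point and every implementation of step 4,*

$$
\mathbb E\,T\le O(N)+mN^{1-\epsilon/5}.
$$

*In particular, $\mathbb E\,T=O(mN)$ for all $m,N\ge1$.*

*Proof.* Let $U_j$ be the set of $w\in D_j$ such that at least half of the points of $D_j$ have value at most $\varphi(w)$. Then $|U_j|\ge|D_j|/2$. If $w\in U_j$, then with probability at least $1/2$ we have $\varphi(w^j)\le\varphi(w)$, in which case $w$ belongs to no later $D_{j'}$. So, given any past, a fixed point belongs in expectation to at most two future sets $U_j$.

Say that move $j$ has *level* $h$ if $2^h\le|D_j|<2^{h+1}$, and let $T_h$ count these moves. Let $\mathcal T$ consist either of all moves of level $h$ or of the first $\min\{T_h,N\}$ of them. A *conflict* is a pair $i<j$ in $\mathcal T$ with $w^j\in U_j\cap D_i$. Given the past at the start of a move $i\in\mathcal T$, its expected number of conflicts with later moves is at most $|D_i|\cdot2\cdot2^{-h}\le4$. The expected number of conflicts is thus at most $4\,\mathbb E|\mathcal T|$.

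Let $G\subseteq\mathcal T$ be a set of moves with $w^j\in U_j$. For any conflict-free subset of $G$, the pairs $(z^j,w^j)$ form a chain. Indeed, for $i<j$ we have $\varphi(w^j)<\varphi(z^i)$, so $w^j\ne z^i$, and $w^j$ could be a neighbor of $z^i$ only by belonging to $D_i$. Keep each element of $G$ independently with probability $1/32$, and delete one element of each surviving conflict. This produces a chain of expected length at least

$$
\frac{\mathbb E|G|}{32}-\frac{\mathbb E|\mathcal T|}{256}. \tag{5}
$$

First let $\mathcal T$ contain all moves of level $h$, and let $G$ contain all those with $w^j\in U_j$. Then $\mathbb E|G|\ge\mathbb E\,T_h/2$, so (5) and Proposition 2 give $\mathbb E\,T_h=O(N)$. We use this bound for $h\le2$.

For $h\ge3$, take the truncated set $\mathcal T$. Call a line *full* once it carries at least $N^{2/3}/2$ pairs from earlier moves of $\mathcal T$. At most $2N^{1/3}$ lines ever become full. Since the $z^j$ are distinct, at most $2N^{2/3}$ moves start on two full lines.

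Let $G$ contain the $j\in\mathcal T$ such that $w^j\in U_j$ and the line through $z^j$ and $w^j$ is not yet full. A line through $z^j$ contains at most two of its neighbors. So a move of $\mathcal T$ that starts on at most one full line enters $G$ with conditional probability at least $1/2-2/8=1/4$. Hence

$$
\mathbb E|G|\ge\tfrac14\big(\mathbb E|\mathcal T|-2N^{2/3}\big).
$$

No line carries $N^{2/3}$ pairs of $G$, so by Proposition 2 the quantity (5) is at most $M$. It follows that $\mathbb E\min\{T_h,N\}\le260M$, and thus $\Pr(T_h\ge N)\le1/2$. Both estimates also hold for the remainder of a run after any history. Summing over successive blocks of $N$ moves of level $h$ gives $\mathbb E\,T_h\le520M$.

There are at most $m\log_2(N+1)$ levels $h\ge3$, and $520M\log_2(N+1)\le N^{1-\epsilon/5}$. This proves the first claim. The argument uses only that $\Omega_z\subseteq\Gamma$, so for $N<N_0$ it applies with $N_0$ in place of $N$. ∎

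We can now prove the main result.

**Proposition 4.** *Let $N\ge N_0$. Under rule B, for every $m$, every $\varphi$ and every starting point:*

- *(i) every run has $T\le24000N$;*
- *(ii) every plain run whose iterates are not collinear has $T<N^{1-1/(500\log\log N)}$;*
- *(iii) every plain run has $T\le N$.*

*Proof.* For $i<j$ we have $\varphi(w^j)<\varphi(w^i)<\varphi(z^i)$. Since $w^i$ is a best neighbor of $z^i$, the point $w^j$ is neither $z^i$ nor one of its neighbors. The pairs $(z^j,w^j)$ therefore form a chain, and (i) follows from Proposition 2.

Now consider a plain run whose iterates are not collinear. By the above, two iterates are neighbors only if they are consecutive. Suppose that some consecutive iterates lie on a line $L$. They are distinct and have primitive successive differences, so their parameters $t$ form an interval. Take an iterate $z\notin L$. By Lemmas 1 and 3, every interval of a suitable length $O(\ell^2)$ contains a $t$ for which $q+tv-z$ is primitive. As $z$ has at most two neighbors among the iterates, every straight stretch of the run has $O(\ell^2)$ points.

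Call $j$ a *turn* if $z^{j-1},z^j,z^{j+1}$ are not collinear, and assume by contradiction that $T\ge N^{1-\epsilon/5}$. The turns divide the run into straight stretches, so we can select $\nu=2\lceil M\rceil\le N$ turns.

Form a graph whose vertices are lines, joining for each selected turn the lines of its incoming and outgoing moves. Two lines meet at most once and no point is visited twice, so this is a simple graph with $\nu$ edges. Assign each edge to an endpoint of smaller degree, breaking ties arbitrarily. A vertex that receives $r$ edges has $r$ adjacent vertices of degree at least $r$, whence $r^2\le2\nu$.

For each selected turn, keep whichever of its two moves lies on the assigned line. A move is kept by at most two turns, so we obtain a chain of length at least $M$. Each line carries at most $\sqrt{2N}<N^{2/3}$ of its pairs. This contradicts Proposition 2 and proves (ii).

Finally, a line contains at most $N+1$ points of $\Gamma$, so (iii) follows from (ii). ∎

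**Remark 4.** There are two consequences for problem (1).

First, apply `CDS` to the value function, and let $\bar x$ minimize $f(\cdot,\bar z)$ at the returned point $\bar z$. Then $f(\bar x,\bar z)\le f(x,w)$ for all $x\in\Omega_x$ and all neighbors $w$ of $\bar z$. Propositions 3 and 4 thus bound the total number of integer moves needed to reach a stationary point.

Second, replace the discrete phase of `G-DFL` by `CDS` applied to $f(x_k,\cdot)$, starting at $z_k$ and returning $z_k^d$. The bounds then hold at each iteration. With gradient-related directions, every limit point of $\{(x_k,z_k^d)\}$ is stationary. The discrete condition holds at each $k$ and passes to the limit. The continuous one is [10, Prop. 2], whose proof uses the discrete phase only through the inequality $f(x_k,z^d_k)\le f(x_k,z_k)$.

## 5 Worst-Case Examples

Throughout this section $\Omega_z=\Gamma$, the side $N$ is arbitrary, and all runs are plain. Any induced path of the neighbor graph is a run under both rules, for a function that decreases along the path and is larger elsewhere.

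### 5.1 Sharpness of the Bounds

*The bound $N$ is attained.* Take $\varphi(z)=-z_1+(N+1)\sum_{i\ge2}z_i$ and start at the origin. For $t<N$, the only improving neighbor of $te_1$ is $(t+1)e_1$. Both rules therefore make $N$ moves.

*Small values of $N$ must be excluded.* For $N=3$, the points

$$
(3,0),\quad(0,2),\quad(1,0),\quad(0,0),\quad(3,2)
$$

form an induced path with four edges.

*Non-collinear runs can be long.* The components of the difference between $(t,t^2)$ and $(t',t'^2)$ have greatest common divisor $|t-t'|$. The parabola thus gives a run with $\lfloor\sqrt N\rfloor$ moves.

*The factor $m$ is needed for rule R.* For $N=1$, any two distinct points are neighbors. From the worst point of an injective $\varphi$, the expected number of moves is $\sum_{i=1}^{2^m-1}1/i\ge m\log2$.

### 5.2 Variants with Exponentially Many Moves

*Coordinate directions.* Traverse the points of $\Gamma$ with even components by a path with steps $\pm2e_i$, and insert the midpoints. The result has at least $(N/2)^m$ points and is an induced path for the coordinate neighborhood. Every selection rule can be forced to follow it.

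*A fixed scanning order.* Let $N=1$, and scan the primitive directions in an order starting with $\pm e_1,\dots,\pm e_m$. Let $\varphi$ decrease along the reflected Gray code, with positions numbered from 0 and the first component changing fastest. Flipping component $r$ complements the last $r$ binary digits of the position. The first improving flip therefore increases the position by one, and the search makes $2^m-1$ moves.

*Interleaved continuous steps.* Let $\lambda(z)=\sum_i(N+1)^{i-1}z_i$ and $f(x,z)=(x-\lambda(z))^2-2x$, with $0\le x\le(N+1)^m$. Minimizing in $x$ gives $x=\lambda(z)+1$. The only improving integer point is then the $w$ with $\lambda(w)=\lambda(z)+1$, which is a neighbor because one digit increases by one. Alternating the two steps from $z=0$ visits all of $\Gamma$. So the bounds per iteration in Remark 4 do not extend to a whole alternating run, even for a convex quadratic.

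## 6 Conclusions

We determined the worst-case number of best-neighbor moves along primitive directions. In all sufficiently large boxes it equals the longest side, as it does with a single integer variable. A random scanning order increases this bound, in expectation, by a factor of at most $O(m)$.

Three questions remain open. We do not know the least valid $N_0$. For non-collinear runs, there is a gap between $\sqrt N$ and the bound of Proposition 4(ii). Finally, the bound $O(mN)$ is optimal in each parameter when the other is fixed, but we have not shown that it is optimal in both at once.

## Appendix A. Frequent congruences come from a line

Here we prove Proposition 1, whose notation and hypotheses are in force. We put $\eta=\ell^{-0.01}$. Following the strategy of [15], we first find a small set of points that forces polynomials to vanish on a much larger set.

**Lemma 5.** *Let $A\subseteq\operatorname{supp}\alpha$, and suppose that the pairs $(a,b)\in E$ with $a\in A$ have mass at least $1/\log\ell$. Then there are $A'\subseteq A$ with $\alpha(A')\ge\eta/128$, an integer $1\le s\le P$, and $S\subseteq\Gamma$ with $|S|\le s$, such that every integer polynomial $F$ satisfying*

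$$
F=0\ \text{ on }S,\qquad|F|\le\exp(\sqrt s\,\ell^{1.05})\ \text{ on }\Gamma \tag{6}
$$

*vanishes on $A'$.*

*Proof.* By a *class* we mean a residue class modulo a prime of $\mathcal P$. The *type* of a class $C$ is the least $u\in\{1,2,4,\dots\}$ with $\beta(C)\le u/P$. There are $O(\log\ell)$ types. We can therefore fix $u$ such that the set $E_u$ of pairs $(a,b)\in A\times\Gamma$, $a\ne b$, lying in a common class of type $u$ has mass at least $\eta$. From now on, only classes of this type are considered. For $z\in\Gamma$, let

$$
\sigma(z)=\sum_{C\ni z}\beta(C\setminus\{z\}).
$$

Two distinct points share at most $\log_2N\le2\ell$ classes, so $\sigma(z)\le2\ell$. Call $z$ *heavy* if $\sigma(z)\ge\eta u/16$. We distinguish two cases.

- If $u=1$, consider the points $a\in A$ whose partners in $E_u$ have $\beta$-mass at least $\eta/2$. They are heavy, and their $\alpha$-mass is at least $\eta/2$.
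- If $u\ge2$, consider the points $b$ whose partners in $E_u$ have $\alpha$-mass at least $\eta/2$. The pairs of $E_u$ with such a $b$ have mass at least $\eta/2$. By hypothesis (iii), each such $b$ lies in at least $\eta P/4$ classes. Each of these has $\beta(C\setminus\{b\})\ge u/(2P)-1/K\ge u/(4P)$, so $b$ is heavy.

In both cases a heavy point exists, so $u\le32\ell^{1.01}$. Hence $s=\lfloor P/u^2\rfloor$ satisfies $s\ge P/(2u^2)\ge1$. Let $S$ consist of $s$ independent samples from $\beta$. Put $r=\sqrt s\,\ell^{1.09}/128$, and call a point *captured* if at least $r$ of its classes meet $S$.

We claim that a heavy point $z$ is captured with probability at least $1/32$. Writing $\sigma=\sigma(z)$, we have

$$
s\sigma\ge\sqrt s\cdot\frac{\sqrt P}{\sqrt2\,u}\cdot\frac{\eta u}{16}\ge4r\ge2\ell .
$$

Let $Y$ count the classes $C\ni z$ for which $C\setminus\{z\}$ meets $S$. Since $s\beta(C)\le1$, we have $\mathbb EY\ge s\sigma/2$. Each sample lies in at most $2\ell$ of the sets $C\setminus\{z\}$, and in $\sigma$ of them on average. Therefore

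$$
\mathbb EY^2\le s^2\sigma^2+2\ell s\sigma\le2s^2\sigma^2 .
$$

The Paley–Zygmund inequality gives $\Pr(Y\ge s\sigma/4)\ge1/32$, proving the claim.

Now let $F$ satisfy (6). If $z\in\Gamma$ is congruent to zeros of $F$ modulo at least $r$ distinct primes, then their product divides $F(z)$. This product is at least $2^r>\exp(\sqrt s\,\ell^{1.05})$, so $F(z)=0$. In particular, $F$ vanishes at all captured points.

If $u=1$, then for some $S$ the captured points of $A$ have $\alpha$-mass at least $\eta/64$. We take them as $A'$.

If $u\ge2$, then for some $S$ the pairs of $E_u$ with $b$ captured have mass at least $\eta/64$. Let $A'$ contain the points of $A$ whose captured partners have $\beta$-mass at least $\eta/128$. Then $\alpha(A')\ge\eta/128$. Each $a\in A'$ shares at least $\eta P/(128u)\ge r$ classes with captured points, so $F(a)=0$. ∎

We next pass to the plane, where Lemma 2 shows that curves of degree two or more contain too few points.

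**Lemma 6.** *Under the hypotheses of Lemma 5, some line $L$ has $\alpha(A\cap L)\ge\ell^{-1.15}$.*

*Proof.* We use the following form of Siegel's lemma. Let $R\ge2s$ integer polynomials be bounded in absolute value on $\Gamma$ by an integer $H\ge1$. Then some combination of them, with integer coefficients not all zero, vanishes on $S$ and is bounded by $2R^2H^2$ on $\Gamma$. Indeed, the $(2RH+1)^R$ coefficient vectors in $\{0,\dots,2RH\}^R$ produce at most $(4R^2H^2+1)^s$ vectors of values on $S$, so two of them produce the same one.

Applied to any $2s$ coordinate functions, this gives a linear form satisfying (6). Hence the linear span of $A'$ has dimension less than $2s$. Choose fewer than $2s$ coordinates such that the projection onto them is injective on this span.

Let $\psi:\mathbb Z^m\to\mathbb Z^2$ consist of two linear forms in those coordinates, with independent coefficients uniform in $\{1,\dots,h\}$, where $h=\lceil\sqrt K\rceil$. Two distinct points of $A'$ have the same image with probability at most $1/h^2$. By the Schwartz–Zippel lemma, three non-collinear points of $A'$ have collinear images with probability at most $2/h$. By hypothesis (i) and Markov's inequality, we can fix $\psi$ such that:

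- (a) $\sum_{\zeta\in\mathbb Z^2}\alpha(A'\cap\psi^{-1}(\zeta))^2\le6/K$;
- (b) the non-collinear triples of $A'$ with collinear images have product mass at most $6/h\le6\ell^{-10}$.

The components of $\psi$ are bounded on $\Gamma$ by $2shN\le N^2$. Apply Siegel's lemma to the polynomials $\psi_1^i\psi_2^j$, $0\le i,j<\lceil\sqrt{2s}\rceil$. The resulting combination is bounded by $\exp(O(\sqrt s\,\ell))$, so it satisfies (6). Thus a nonzero integer polynomial $g$ in two variables, of degree $O(\ell^{1.1})$, vanishes on $\psi(A')$.

By hypothesis (ii), a translation followed by division by $d$ maps $\psi(A')$ into $\mathbb Z^2\cap[-B,B]^2$, where $B=2shN/d$. By Lemma 2, the number of points of $\psi(A')$ on the nonlinear irreducible factors of $g$ is

$$
O\big(\ell^{4.4}B^{1/2}\big)=O\big(\ell^{5.5}K^{1/4}(N/d)^{1/2}\big)=O(K\ell^{-9}).
$$

By (a) and the Cauchy–Schwarz inequality, their preimages in $A'$ have mass $O(\ell^{-4})=o(\eta)$. So one of the $O(\ell^{1.1})$ linear factors of $g$ vanishes on the image of a set $A''\subseteq A'$ of mass $\mu\ge\ell^{-1.12}$.

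The pairs of distinct points of $A''$ have mass at least $\mu^2-1/K\ge\mu^2/2$. By (b), one such pair spans a line that misses mass at most $12\ell^{-10}/\mu^2\le\mu/2$ of $A''$. This line has the required property. ∎

*Proof of Proposition 1.* Let $\mathcal L$ be the set of lines with $\alpha(L)\ge\ell^{-1.15}$. Two lines share at most one point, so under either measure the masses of $t$ distinct lines sum to at most $1+t^2/K$. Taking $t=\lceil2\ell^{1.15}\rceil$ shows that $|\mathcal L|<t$.

Every pair $(a,b)\in E$ belongs to one of three groups.

1. The point $a$ lies on no line of $\mathcal L$. By Lemma 6, these pairs have mass less than $1/\log\ell$.
2. For some $L\in\mathcal L$, we have $a\in L$ and $b\notin L$. By Lemma 3 and hypothesis (iii), these pairs have mass at most $|\mathcal L|\cdot4\ell\cdot2/P=O(\ell^{-0.05})$.
3. Both points lie on one line of $\mathcal L$. These pairs have mass at most
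$$
\sum_{L\in\mathcal L}\alpha(L)\beta(L)\le\big(1+|\mathcal L|^2/K\big)\max_L\alpha(L).
$$

Adding the three bounds gives $(\alpha\times\beta)(E)\le\max_L\alpha(L)+o(1)$. ∎
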